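# On the optimal complexity of variable metric linesearch methods for convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linesearch based forward–backward methods leave the steplength and the scaling matrix almost free, and this freedom is routinely used to accelerate them. We determine how much acceleration it can give on convex problems. For every Armijo constant and every bound $\mu>1$ on the scaling matrices, we give a parameter rule with rate $O(k^{-3/2})$ for convex composite problems. It uses the Lipschitz constant of the gradient and steplengths of size $O(\sqrt k)$. We prove that, in unrestricted dimension, no deterministic rule that evaluates gradients only at the accepted iterates has a better exponent. More generally, we consider all methods of this kind whose steps $s$ decrease a smooth objective by at least $\sigma\|\nabla f\|\|s\|$. For condition number $\kappa$ and $\sigma=\kappa^{-a}$, $0<a\le1/4$, their optimal complexity is $\kappa^{\chi(a)}$ up to logarithmic factors. The exponent $\chi$ is explicit and decreases from $2/3$ to $1/2$ through infinitely many linear pieces.

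Keywords: forward–backward methods, Armijo linesearch, variable metric, acceleration, oracle complexity

## 1. Introduction

Many variational models for inverse problems have the form

$$\min_{x\in\mathbb R^n} f(x)\equiv f_0(x)+f_1(x),\tag{1}$$

with $f_0$ smooth and $f_1$ convex. Given an iterate $x^{(k)}$, a steplength $\alpha_k>0$ and a symmetric matrix $D_k$ with eigenvalues in $[1/\mu,\mu]$, define for $\gamma\in[0,1]$

$$h_\gamma(y)=\langle\nabla f_0(x^{(k)}),y-x^{(k)}\rangle+\frac{\gamma}{2\alpha_k}\|y-x^{(k)}\|_{D_k}^2+f_1(y)-f_1(x^{(k)}).$$

A variable metric linesearch method computes a point $\tilde y^{(k)}$ with

$$h_1(\tilde y^{(k)})-\min h_1\le-\frac\tau2h_1(\tilde y^{(k)}),\tag{2}$$

where $\tau\ge0$. It then finds $\lambda_k\in(0,1]$ by backtracking so that

$$x^{(k+1)}=x^{(k)}+\lambda_k(\tilde y^{(k)}-x^{(k)}),\qquad f(x^{(k+1)})\le f(x^{(k)})+\beta\lambda_kh_\gamma(\tilde y^{(k)}),\tag{3}$$

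where $\beta\in(0,1)$. This iteration is the inner solver of the iteratively reweighted algorithm IR-VMILA of Bonettini, Pezzi, Prato and Rebegoldi [1]; see also [2–4].

The main advantage claimed for it in [1] is that $\alpha_k$ and $D_k$ can be chosen freely to accelerate convergence. In the experiments of [1], Barzilai–Borwein steplengths [5] reduce the running time by more than a factor of ten. The theory does not reflect this gain. The rates proved in [2–4] for convex problems are $O(1/k)$, as for constant parameters, whereas inertial methods reach $O(1/k^2)$ [6, 7]. We ask what the best choice of the free parameters can achieve.

### 1.1. Contribution

For fixed $\beta$ and $\mu>1$, we show that the optimal exponent is $3/2$.

- Suppose $f_0$ is convex and a Lipschitz constant of $\nabla f_0$ is known. Then an explicit choice of $\alpha_k=O(\sqrt k)$ and $D_k$ gives $f(x^{(k)})-\min f=O(k^{-3/2})$ (theorem 1). The bound $\mu$ may be arbitrarily close to one.
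- No deterministic rule achieves $O(k^{-p})$ with $p>3/2$ in all dimensions, even if $f_1=0$ (corollary 1). Gradients are evaluated only at the accepted iterates. The rule may use any dimension-independent number of function values and directional derivatives.

When $f_1=0$, iteration (2)–(3) satisfies the strong descent inequality of Absil, Mahony and Andrews [8],

$$f(x^{(k)})-f(x^{(k+1)})\ge\sigma\|\nabla f(x^{(k)})\|\,\|x^{(k+1)}-x^{(k)}\|,\tag{4}$$

with $\sigma$ proportional to $\beta/\mu$. This is the inequality on which finite length proofs of Łojasiewicz type rest. Our main result (theorem 4) determines its cost in the oracle model just described. Let

$$\xi_0=1,\qquad \xi_{j+1}=\max\{0,\xi_j/4-a\},\qquad\chi(a)=\frac12\sum_{j\ge0}\xi_j.\tag{5}$$

On smooth strongly convex functions with condition number $\kappa$, the optimal number of iterations needed to divide the error by four is $\kappa^{2/3+o(1)}$ for fixed $\sigma$. For $\sigma=\kappa^{-a}$ with $0<a\le1/4$, it is $\kappa^{\chi(a)}$ up to logarithmic factors. For example,

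$$\chi(a)=\tfrac58-\tfrac a2\ \text{ on }[\tfrac1{20},\tfrac14],\qquad\chi(a)=\tfrac{21}{32}-\tfrac{9a}8\ \text{ on }[\tfrac1{84},\tfrac1{20}],\qquad\chi(0)=\tfrac23 .$$

The breakpoints $3/(4^{j+1}-4)$, $j\ge1$, accumulate at zero.

### 1.2. Related work

Predetermined, nonmonotone steplength schedules accelerate gradient and proximal gradient descent to the exponent $\log_2(1+\sqrt2)\approx1.27$ [9, 10]. This exponent is optimal for such schedules [11, 12], and the preprint [13] reports that adaptive scalar steps improve on it. These works neither impose (3) nor allow a variable metric. The lower bounds in [11, 12, 14] fit the hard function to a prescribed schedule. Ours must hold against adaptive steps and directions.

Several of our tools come from earlier work. Ochs and Pock [15] interpret an extrapolated step as a step in a metric of the form identity plus low rank. Aggregated affine minorants come from bundle methods [16], and acceleration built on inexact proximal steps is developed in [17]. The rotation argument of lemma 7 is standard [18, 19]. Smoothed nonsmooth functions are used for lower bounds in [14, 20], and chains of one-sided Huber functions are discussed in [11].

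### 1.3. Paper organization

Section 2 defines the class of methods. Section 3 presents the rule with rate $O(k^{-3/2})$, and section 4 a recursive method for small $\sigma$. Section 5 proves the matching lower bound and states the main theorem. Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations

Norms are Euclidean unless indicated, $\|x\|_D^2=\langle x,Dx\rangle$, $t_+=\max\{t,0\}$ and $f^*=\min f$. The class $\mathcal F_\kappa$ consists of the $m$-strongly convex functions with $L$-Lipschitz gradient and $L/m=\kappa$, in any dimension. Auxiliary symbols are local to each of sections 3–5.

A *minorant* is an affine function $\ell\le f$, and its *slope* is $\nabla\ell$. A *cut* at $x$ is a minorant $f(x)+\langle g,\cdot-x\rangle$ with $g\in\partial f(x)$. If $\varphi$ is convex with 1-Lipschitz gradient, then [6, theorem 2.1.5]

$$\varphi(x)\ge\varphi(z)+\langle\nabla\varphi(z),x-z\rangle+\tfrac12\|\nabla\varphi(x)-\nabla\varphi(z)\|^2.\tag{6}$$

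For a finite convex function $F$, the Moreau envelope $\Phi(z)=\min_y\{F(y)+\frac12\|y-z\|^2\}$ is convex. The minimizer $y=\operatorname{prox}_F(z)$ is unique, and $\nabla\Phi(z)=z-y\in\partial F(y)$. Both $y$ and $z-y$ are 1-Lipschitz functions of $z$.

### 2.2. Descent methods

**Lemma 1.** *If $f_1=0$, then (2)–(3) imply (4) with $\sigma=\beta/(2\mu(2+\tau))$, for every $\alpha_k>0$.*

**Proof.** Let $g=\nabla f(x^{(k)})$ and $d=\tilde y^{(k)}-x^{(k)}$, and drop the index $k$. Since $\min h_1=-\frac\alpha2\|g\|_{D^{-1}}^2$, condition (2) gives $-h_1(\tilde y)\ge\alpha\|g\|^2_{D^{-1}}/(2+\tau)$. Also, $h_1(\tilde y)\le0$ gives $\|d\|_D\le2\alpha\|g\|_{D^{-1}}$. Hence

$$-h_\gamma(\tilde y)\ge-h_1(\tilde y)\ge\frac{\|g\|_{D^{-1}}\|d\|_D}{2(2+\tau)}\ge\frac{\|g\|\|d\|}{2\mu(2+\tau)},$$

and (3) gives the claim. □

**Definition 1.** A *$\sigma$-descent method* is a deterministic algorithm that is given $x^{(0)}$, $L$ and $m$. At iteration $k$ it receives $f(x^{(k)})$ and $\nabla f(x^{(k)})$, makes some *probes*, and selects a point $x^{(k+1)}$ satisfying (4). A probe returns $f(x)$ and $\langle\nabla f(x),d\rangle$ for any chosen $x$ and $d$. The number of probes is bounded by an arbitrary function of $k,L,m,\sigma$.

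We denote by $N(\kappa,\sigma)$ the least $N$ for which some $\sigma$-descent method guarantees $f(x^{(N)})-f^*\le\frac14(f(x^{(0)})-f^*)$ for all $f\in\mathcal F_\kappa$ and all $x^{(0)}$.

Backtracking trials count as probes. Their number is bounded as required whenever $\alpha_k$ is bounded in terms of $k$, $L$ and $m$ [1, lemma 7].

## 3. Proposed parameter rule and convergence analysis

### 3.1. Problem formulation

**Assumption 1.** *The function $f_0:\mathbb R^n\to\mathbb R$ is convex with $L$-Lipschitz gradient, and $f_1$ is proper, convex and lower semicontinuous. Moreover, $f$ has a minimizer $x^*$ and $x^{(0)}\in\operatorname{dom}f_1$.*

Fix $\beta\in(0,1)$ and $\mu>1$. Multiplying $f$ by a constant only rescales the steplengths, so we normalize to $L=1-\beta$. Set

$$\theta=\tfrac14\min\{1-\beta,1-1/\mu\},\qquad c=\theta^2/4096 .$$

### 3.2. The algorithm

Given the current point $x$, a vector $v$ and $t\ge1$, define

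$$\begin{aligned}x(t)&=\operatorname{prox}_{f_1}\big(x-\nabla f_0(x)-(t-1)v\big),\qquad w(t)=x-x(t)-tv,\\ g(t)&=v+w(t)+\nabla f_0(x(t))-\nabla f_0(x),\\ B(t)&=f_0(x(t))-f_0(x)-\langle\nabla f_0(x),x(t)-x\rangle .\end{aligned}$$

The optimality condition of the proximal problem gives

$$v+w(t)\in\nabla f_0(x)+\partial f_1(x(t)),\qquad g(t)\in\partial f(x(t)).\tag{7}$$

Note that $x(1)$ and $g(1)$ do not depend on $v$. For $v\neq0$, let $\psi(t)=\max\{\|w(t)\|/\|v\|,\ B(t)/(t\|v\|^2)\}$.

**Algorithm 1.** From $x=x^{(0)}$, move to $x^{(1)}=x(1)$ and set $g=g(1)$. While $g\ne0$, repeat the following *phase*.

- STEP 1. Set $\Gamma=\|g\|$ and $v=g$.
- STEP 2. For $i=1,2,\dots$, until $\|g\|\le\Gamma/2$:
  - STEP 2.1. Set $H_i=\max\{2,ci\}$ and $\bar t=\sqrt{H_i/2}$.
  - STEP 2.2. If $\|v\|<\Gamma/4$ or $\psi(1)\ge\theta/2$, take $t=1$. Otherwise, if $\psi(\bar t)\le\theta$, take $t=\bar t$ and call the step *full*. Otherwise, find by bisection $t\in(1,\bar t)$ with $\theta/2\le\psi(t)\le\theta$.
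  - STEP 2.3. Replace $(x,g,v)$ by $\big(x(t),\,g(t),\,v+\frac t{H_i}(g(t)-v)\big)$. The new $x$ is the next iterate.

Each iteration uses one gradient. Both $x(t)$ and $w(t)$ are $\|v\|$-Lipschitz in $t$. If $\psi(1)\le1$, then $\|x(t)-x\|\le2t\|v\|$, and it follows that $\psi$ is 4-Lipschitz. The bisection therefore needs $O(\log(\bar t/\theta))$ evaluations of $f_0$ and of the Euclidean proximal operator.

### 3.3. Convergence analysis

We first check that algorithm 1 is an instance of (2)–(3).

**Lemma 2.** *Every step of algorithm 1 satisfies (2)–(3) with $\tau=0$, $\alpha_k=t$, $\lambda_k=1$, any $\gamma\in[0,1]$, and a matrix $D_k$ with eigenvalues in $[1/\mu,\mu]$. If the step is full or $t>1$, it decreases $f$ by at least $t\Gamma^2/64$.*

**Proof.** Write $w=w(t)$, $\tilde g=v+w$ and $s=x-x(t)=tv+w$. By (7), $h_0(x(t))\le-\langle\tilde g,s\rangle$. Also $f(x(t))-f(x)=h_0(x(t))+B(t)$. Since $h_0\le h_\gamma$, inequality (3) follows from

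$$B(t)\le(1-\beta)\langle\tilde g,s\rangle.\tag{8}$$

For $t=1$ we have $\tilde g=s$, so (8) holds and $D_k$ can be the identity.

Now let $\psi(t)\le\theta$ and $\|v\|\ge\Gamma/4$. Then $\langle\tilde g,s\rangle\ge(1-2\theta)t\|v\|^2$ and $B(t)\le\theta t\|v\|^2$. This gives (8) and a decrease of at least $t\|v\|^2/4\ge t\Gamma^2/64$.

Furthermore, $\|s/t-\tilde g\|\le\|w\|\le2\theta\|\tilde g\|$. A scaled reflection in a plane containing $\tilde g$ and $s$ gives a symmetric matrix $S$ of rank at most two with $S\tilde g=s/t-\tilde g$ and $\|S\|\le2\theta$. Take $D_k^{-1}=\mathcal I_n+S$, whose eigenvalues lie in $[1/\mu,\mu]$. Then $D_ks/t=\tilde g$, so $x(t)$ minimizes $h_1$ by (7). □

**Lemma 3.** *There is $c'>0$, depending only on $\beta$ and $\mu$, such that the first $q\ge2/c$ steps of a phase decrease $f$ by at least $c'q^{3/2}\Gamma^2$. Moreover, $\|x^{(k)}-x^*\|\le\|x^{(0)}-x^*\|$ for all $k$.*

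**Proof.** Within a phase, $v$ is the slope of a minorant $\ell$. Initially $\ell$ is the cut with slope $g$. In step 2.3 it is averaged with the new cut, which gets weight $t/H_i$.

Write $x^+,v^+$ for the updated variables. Let $E=(f-\ell)(x)$, $E'=(f-\ell)(x^+)$ and $w'=g(t)-v$. By (6) for $f_0$ and convexity of $f_1$,

$$E\ge E'+\langle w',tv+w\rangle+\tfrac12\|w'-w\|^2=E'+t\langle w',v\rangle+\tfrac12\|w'\|^2+\tfrac12\|w\|^2.$$

Since $t^2\le H_i/2$, we obtain

$$E'+\tfrac{H_i}2\|v^+\|^2\le E+\tfrac{H_i}2\|v\|^2-\tfrac14(\|w\|^2+\|w'\|^2).\tag{9}$$

The error of the updated minorant at $x^+$ is at most $E'$, and $H_i$ is nondecreasing. Hence $\|v\|^2+2E/H_i$ is nonincreasing from its initial value $\Gamma^2$. It follows that $E'\le H_i\Gamma^2/2$, and that the sum of $\|w\|^2+\|w'\|^2$ over the first $q$ steps is at most $2H_q\Gamma^2$.

Consider a step that is not full and does not end the phase. We claim that $\|w\|+\|w'\|\ge\theta\Gamma/16$. If $\|v\|<\Gamma/4$, then $\|w'\|\ge\Gamma/4$. Otherwise $\psi(t)\ge\theta/2$, so either $\|w\|\ge\theta\|v\|/2$, or

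$$\theta t\|v\|^2/2\le B(t)\le\|w'-w\|\,\|x^+-x\|\le2t\|v\|\,\|w'-w\|.$$

The claim follows in each case. Thus at most $1024H_q/\theta^2=q/4$ of the first $q$ steps are of this kind. At least $q/8$ steps with $q/2<i\le q$ are therefore full, and lemma 2 gives the first assertion.

Now let $x=x^{(k)}$ and $\Delta_k=f(x^{(k)})-f^*$. By convexity and (7),

$$\langle v+w,x^+-x^*\rangle\ge\Delta_{k+1}-\tfrac12\|x^+-x\|^2,\qquad\langle v,x^+-x^*\rangle\ge\Delta_{k+1}-E'.$$

Since $x-x^+=(v+w)+(t-1)v$, it follows that

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-2\Delta_{k+1}+2(t-1)E'.$$

If $t>1$, then $H_i=ci\le ck$. By lemma 2, the last term is then at most $64ck(\Delta_k-\Delta_{k+1})\le2k(\Delta_k-\Delta_{k+1})$. Hence $\|x^{(k)}-x^*\|^2+2k\Delta_k$ is nonincreasing. □

**Theorem 1.** *Under assumption 1, algorithm 1 is an instance of (2)–(3) with $(1-\beta)/L\le\alpha_k\le\sqrt{k+1}/L$, and*

$$f(x^{(k)})-f^*\le C\,\frac{L\|x^{(0)}-x^*\|^2}{k^{3/2}}\qquad(k\ge1),$$

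*where $C$ depends only on $\beta$ and $\mu$. If $f$ is $m$-strongly convex and $\kappa=L/m\ge1$, every phase has $O(\kappa^{2/3})$ steps and $\alpha_k=O(\kappa^{1/3}/L)$.*

**Proof.** Let $R=\|x^{(0)}-x^*\|$, and let $\Gamma_j$ be the value of $\Gamma$ in phase $j$. The map $x\mapsto x-\nabla f_0(x)$ is nonexpansive, so $\Gamma_1\le\|x^{(1)}-x^{(0)}\|\le2R$.

At the start of phase $j$ we have $f-f^*\le\Gamma_jR$. By lemma 3, this phase has $O((R/\Gamma_j)^{2/3})$ steps. Since $\Gamma_{j+1}\le\Gamma_j/2$, every index $k$ in phase $j$ satisfies $k=O((R/\Gamma_j)^{2/3})$. Hence $f(x^{(k)})-f^*\le\Gamma_jR=O(R^2k^{-3/2})$.

In the strongly convex case, apply lemma 3 with $f-f^*\le\Gamma_j^2/(2m)$. Undoing the normalization gives $\alpha_k=(1-\beta)t/L$ and the stated bounds. □

## 4. A recursive method for small descent constants

In this section $f\in\mathcal F_\kappa$ with $L=1$ and $\kappa\ge3$. A step $x\to x'$ has *rate at least* $b$ if $f(x)-f(x')\ge b\|x-x'\|$.

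A step of rate $\omega$ satisfies (4) when the gradient at its starting point has norm at most $\omega/\sigma$. The method therefore alternates long steps with recursive calls that bring the gradient back to this level. It stores cuts and solves auxiliary convex programs, and its purpose is to identify the oracle complexity.

### 4.1. The algorithm

Let $K>1$, $\Lambda_0=\kappa$ and $\Lambda_{d+1}=\max\{1,\Lambda_d^{1/4}/K\}$. Let $J$ be the first index with $\Lambda_J=1$. Set $\delta=1/(8\ln\kappa)$, $C_1=800$, $C_2=4C_1+2$, and

$$M_J=1,\qquad P_d=64C_1M_d/\delta,\qquad M_d=2^{11}C_2^2P_{d+1}/\delta^2\quad(d<J).$$

We define procedures $\mathcal P_d(z,r,\Gamma)$ for $0\le d\le J$ and $0<\Gamma\le r\le\Lambda_d\Gamma$.

**Algorithm 2** (procedure $\mathcal P_d(z,r,\Gamma)$). Start at $z$ and let $I=\lfloor\log_4(r/\Gamma)\rfloor$.

- STEP 1. Take gradient steps $x\to x-\nabla f(x)$ while $\|\nabla f(x)\|>4r$. Let $\ell$ be the cut at the last point.
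- STEP 2. For $j=1,\dots,I$, run an epoch with $T=2^j$ and $G=4^{1-j}r$.
- STEP 3. For $j=I-1,\dots,0$, run an epoch with $T=2^j$ and $G=(1+4\delta)^{I-j}4^{1-I}r$.
- STEP 4. Return the last point $x^+$ and a minorant $\ell'$. Among the convex combinations of cuts at the visited points whose slope has norm at most $C_1\Gamma$, the minorant $\ell'$ maximizes the value at $z$.

An *epoch* with parameters $(T,G)$ updates a point $x$ and a minorant $\ell$ with slope $v$. Put

$$K_T=\min\{K,\sqrt T\},\qquad H=M_dK_TT^{3/2},\qquad E=(f-\ell)(x),$$
$$\omega^2=\|v\|^2+2E/H,\qquad\pi=\|v\|^2+E/H .$$

The epoch first lowers $\ell$ by a constant so that $\omega=4G$. It then repeats the following iteration while $\omega>G$.

- E1. Let $\psi(t)=\langle\nabla f(x-tv),v\rangle$. If $\psi(T)\ge(1-2\delta)\pi$, take $t=T$. Otherwise, if $\psi(0)\le(1-\delta)\pi$, take $t=0$. Otherwise, find by bisection $t\in(0,T)$ with $(1-2\delta)\pi\le\psi(t)\le(1-\delta)\pi$. *Jump* to $y=x-tv$. The iteration is *long* if $f(x)-f(y)\ge T\omega^2/4$, and *short* otherwise.
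- E2. Call $\mathcal P_{d+1}(y,r',\Gamma')$ with $r'=2\sqrt T\omega$ and $\Gamma'=2K_T\omega$. It returns a point $x'$ and a minorant $\ell'$.
- E3. Let $\lambda=t/H$. Let $\lambda'=\delta/(8C_2^2T)$ in a short iteration and $\lambda'=0$ in a long one. With $\ell_y$ the cut at $y$, replace $(x,\ell)$ by $(x',\ell^+)$, where
$$\ell^+=\ell+\lambda(\ell'-\ell)+\lambda'(\ell_y-\ell).$$
If necessary, lower $\ell^+$ by a constant so that $\omega$ is not reduced by more than half.

The initial lowering is possible. For the first epoch this follows from step 1. For the others, the previous epoch ended with $\omega$ at most its own $G$, and $H$ increases in step 2 and drops by a factor of at most four in step 3.

Since $T^2\le r/\Gamma$, we have $1\le r'/\Gamma'\le\Lambda_{d+1}$. For $d=J$ there are no epochs. The function $\psi$ is nonincreasing and $\pi$-Lipschitz, so E1 uses $O(\log\kappa)$ probes.

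### 4.2. Convergence analysis

We prove the following property by downward induction on $d$, for suitable numbers $N_d\ge1$. Steps of nested calls are always counted.

**(A$_d$)** *A call of $\mathcal P_d(z,r,\Gamma)$ stops after a finite number $q$ of steps, with $\|\nabla f(x^+)\|\le700\Gamma$. Each step from a point $x$ has rate at least $\max\{2\Gamma,\|\nabla f(x)\|/(8C_1K)\}$. Moreover,*

$$\ell'(z)\ge f(x^+)+\Gamma\|x^+-z\|+r\Gamma(q/N_d-P_d).\tag{10}$$

Below, $C$ denotes absolute constants.

**Lemma 4.** *Assume* (A$_{d+1}$). *In an epoch of $\mathcal P_d$, each step from a point $x$ has rate at least $\max\{(1-2\delta)G,\|\nabla f(x)\|/(8C_1K)\}$. The epoch terminates. If it decreases $f$ by $\Delta$, its number of steps is at most*

$$CM_dN_{d+1}T\big(1+\Delta/(TG)^2\big).\tag{11}$$

**Proof.** At the start of each iteration, $\|\nabla f(x)\|\le4C_1K_T\omega$. Indeed, this holds after step 1 and is restored by E2–E3, and $K_T\omega$ does not decrease when a new epoch starts. Since $\pi=(\omega^2+\|v\|^2)/2$, a jump satisfies

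$$f(x)-f(y)\ge(1-2\delta)t\pi\ge\max\{t\omega^2/4,\ (1-2\delta)\omega\|y-x\|\}.\tag{12}$$

Together with (A$_{d+1}$), this proves the assertion on rates.

Write $M=M_d$, $P=P_{d+1}$, $N=N_{d+1}$ and $V=E+\frac H2\|v\|^2=H\omega^2/2$. Let $q'$ be the number of steps in E2. Let $p$ and $v^+$ be the slopes of $\ell'$ and $\ell^+$, and let $g=\nabla f(y)$. Then $\|p-v\|\le C_2K_T\omega$.

In a short iteration, $\psi(t)\le(1-\delta)\pi$ by (12). Also (6) gives $\|g-\nabla f(x)\|^2\le2(f(x)-f(y))\le T\omega^2/2$, so $\|g-v\|\le C_2\sqrt T\omega$. In both kinds of iteration, it follows that $\|v^+\|\le2\omega\le\Gamma'$.

Put $S=r'\Gamma'(q'/N-P)$, $A=(\ell'-\ell)(y)$ and $B=(f-\ell)(y)$. By (10) for the nested call,

$$f(x')-\ell^+(x')\le A-\lambda A-\lambda'B-S,\qquad A\ge S\ge-Pr'\Gamma'.$$

Moreover, $A+t\langle p-v,v\rangle=(\ell'-\ell)(x)\le E$. Let $V^+$ be the new value of $V$ before the lowering in E3. Expanding $\|v^+\|^2$, we obtain

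$$V^+\le V-S-\lambda A+H\lambda^2\|p-v\|^2-\lambda'\big(B-H\langle g-v,v\rangle\big)+H\lambda'^2\|g-v\|^2.\tag{13}$$

Here $r'\Gamma'=8V/(MT)$ and $H\lambda^2\|p-v\|^2\le V/(MT)$. In a short iteration, $B\ge E-T\omega^2/4$, so

$$B-H\langle g-v,v\rangle\ge\delta H\pi-T\omega^2/4\ge\delta H\omega^2/4 .$$

The last two terms of (13) then sum to at most $-\lambda'\delta V/4=-64PV/(MT)$. Hence

$$0\le\frac{V^+}V\le1+\frac{17P-8q'/N-64P\,\mathbb 1_{\rm short}}{MT}.$$

After the lowering, the ratio is $\max\{1/4,V^+/V\}$. It obeys the same upper bound with the two negative terms halved.

The quantity $\omega$ starts at $4G$ and never falls below $G/2$. Take logarithms and sum over any initial segment of the epoch, containing $n_l$ long and $n_s$ short iterations. This gives

$$15Pn_s+\frac4N\sum q'\le17Pn_l+MT\ln64 .$$

If the segment decreases $f$ by $\Delta$, then $n_l\le4\Delta/(TG^2)$. As $f$ is bounded below, termination and (11) follow. □

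**Lemma 5.** *Property* (A$_d$) *holds for all $d\le J$, with $N_J=6$ and $N_d=CM_d^2\delta^{-1}\sqrt{\Lambda_d}\,N_{d+1}$.*

**Proof.** Assume (A$_{d+1}$) if $d<J$, and write $M=M_d$. A gradient step has rate at least $\|\nabla f(x)\|/2$. In every epoch,

$$4\Gamma\le G\le16e\Gamma,\qquad HG\le MT^2G\le4Mr.$$

So lemma 4 gives termination and the rates.

If $I=0$, the final gradient norm is at most $16\Gamma$. Otherwise, the last epoch has $T=1$, and its nested calls consist of gradient steps only. The final gradient norm is then at most $16G\le700\Gamma$.

It remains to prove (10). Let $\hat f$ be the maximum of the cuts at all visited points. Every minorant used in the call lies below $\hat f$. Fix $u\in\mathbb R^n$ and put

$$b=\hat f(u),\qquad w=(b-f(x^+))_+,\qquad\varrho=\|z-u\|+64Mr/\delta .$$

Interpolate the values of $f$ linearly along the polygonal path of the iterates. Let $\bar x$ be the first point where the interpolated value is at most $b$, or $\bar x=x^+$ if there is none. The path after $\bar x$ has length at most $w/(2\Gamma)$.

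*The path up to $\bar x$ stays within distance $\varrho$ of $u$.* Consider a fraction $s\in[0,1]$ of a gradient step from $x$, with $g=\nabla f(x)$. Then

$$\|x-sg-u\|^2\le\|x-u\|^2-2s\big(f(x)-b-\tfrac s2\|g\|^2\big).\tag{14}$$

The bracket is nonnegative before $\bar x$, so gradient steps do not increase the distance. For a jump with $f(x)\ge b$, (12) gives

$$\|y-u\|^2\le\|x-u\|^2+2tE+t^2\|v\|^2\le\|x-u\|^2+4H(f(x)-f(y)).$$

By convexity of the squared distance, this extends to fractions of jumps with interpolated values. Nested calls use smaller values of $H$. At the start of an epoch,

$$f(x)-b\le f(x)-\ell(u)\le8HG^2+4G\|x-u\|.\tag{15}$$

So before $\bar x$, an epoch increases the distance by at most $8HG\le32Mr$. There are $2I\le2/\delta$ epochs, which proves the claim.

*Counting steps.* Each move in step 1 decreases $f$ by at least $8r^2$. Summing (14) with $s=1$ shows that at most $1+\varrho/r$ of these moves end at a value at least $b$. Thus step 1 has at most $3\varrho/r+w/(r\Gamma)$ moves.

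By (15), an epoch of step 2 decreases $f$ by at most $5G\varrho+w$. In these epochs $(TG)^2=4rG$.

An epoch of step 3 inherits a minorant with error at most $2M(TG)^2$ and slope of norm at most $G/(1+4\delta)$. If it decreases $f$ by $\Delta$, its path has length at most $\Delta/((1-2\delta)G)$. Hence $\Delta\le2M(TG)^2+\Delta/(1+\delta)$, so $\Delta\le4M(TG)^2/\delta$.

The values of $T$ sum to at most $4\sqrt{\Lambda_d}$. By (11), we conclude that $q\le\frac12N_d(\varrho/r+w/(r\Gamma))$.

*Conclusion.* We have $\|x^+-z\|\le2\varrho+w/(2\Gamma)$. Also $f(x^+)+w\le b+700\Gamma\varrho$; when $b<f(x^+)$, this follows from the cut at $x^+$. Adding these estimates gives

$$f(x^+)+\Gamma\|x^+-z\|+r\Gamma q/N_d\le b+C_1\Gamma\varrho=\hat f(u)+C_1\Gamma\|u-z\|+r\Gamma P_d .$$

By the minimax theorem, $\inf_u\{\hat f(u)+C_1\Gamma\|u-z\|\}$ equals the value $\ell'(z)$ computed in step 4. This proves (10). □

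**Theorem 2.** *For every $a>0$ there is $C_a$ such that $N(\kappa,\kappa^{-a})\le\kappa^{\chi(a)}(\ln\kappa)^{C_a}$ for all large $\kappa$.*

**Proof.** Take $K=\kappa^a/(8C_1)$, so that all steps satisfy (4). Then $J$ is bounded in terms of $a$, and $\Lambda_d\le(8C_1)^{4/3}\kappa^{\xi_d}$ by induction. Thus $P_0$ and $N_0/\kappa^{\chi(a)}$ are bounded by powers of $\ln\kappa$.

From a point $z$, call $\mathcal P_0(z,\kappa\Gamma,\Gamma)$ with $\Gamma=\|\nabla f(z)\|/1400$. This halves the gradient norm. Since $\ell'(z)\le f^*+C_1\Gamma\kappa\|\nabla f(z)\|$, inequality (10) gives $q\le N_0(P_0+1400C_1)$. Finally, $\frac12\|\nabla f\|^2\le f-f^*\le\frac\kappa2\|\nabla f\|^2$, so $O(\log\kappa)$ calls suffice. □

## 5. The lower bound

The hard function is organized as a tree. Informally, advancing the coordinate of a node violates constraints attached to its children, and the gradient becomes large. By (4), the parent coordinate is then almost frozen until the violation is removed. Removing it is a smaller problem of the same kind. Children of all scales are present, so a method cannot avoid this cost by its choice of steplength.

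### 5.1. Construction

Fix an integer $J\ge1$, and let $\sigma\in(0,1)$. Let $R$ be large in terms of $J$ only, and put

$$Q=(\ln R)^{J+1},\qquad K=Q^4/\sigma .$$

We use repeatedly that $Q$ exceeds any constant depending on $J$.

**The tree.** A node $\nu$ of depth $d\le J$ has a *size* $\rho_\nu$ and a *length* $R_\nu=K^d\rho_\nu$. The root has depth 0 and size $R$. A node of depth $d<J$ and size $\rho$ has a child $(h,i)$ for every $h\in\{1,2,4,\dots\}$ with $h\le Q^3\sqrt\rho$ and every integer $i\ge0$ with $(i+1)h\le\rho$. This child has size

$$\frac{h^{3/2}}{QK\sqrt\rho}\le\sigma\rho^{1/4}\tag{16}$$

and *label* $(h,\ i\bmod8)$.

The *type* of a node is the sequence of labels on its path from the root. There are $\Theta=O((\ln R)^J)$ types. We write $\zeta\preceq\nu$ if $\zeta$ is $\nu$ or an ancestor of $\nu$.

Every node $\nu$ has a coordinate $y_\nu$, whose *level* is the depth of $\nu$. It also has $n_\nu=\lfloor\sqrt{\rho_\nu}/Q\rfloor$ *barrier* coordinates $y_{\nu,i}$, $0\le i<n_\nu$, of level $J+1$. Let $S_\nu$ be the set of all coordinates of $\nu$ and its descendants, barriers included.

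**Residuals.** If $\nu$ is the child $(h,i)$ of a node $\zeta$ of depth $d$, its *age* is $t_\nu(y)=y_\zeta/(K^dh)-i$. The root has constant age 2. Let $o_\nu=\max_{\zeta\preceq\nu}t_\zeta$. Define thresholds and residuals by

$$\begin{aligned}p_\nu&=R_\nu t_\nu,&u_\nu&=(p_\nu-y_\nu)_+,\\ p'_\nu&=R_\nu(t_\nu+o_\nu-8),&u'_\nu&=(p'_\nu-y_\nu)_+,\\ p_{\nu,i}&=\frac{y_\nu-iR_\nu/n_\nu}{Q\sqrt{n_\nu}},&w_{\nu,i}&=(p_{\nu,i}-y_{\nu,i})_+ .\end{aligned}$$

All residuals are convex. Those indexed outside $S_\nu$ do not depend on the coordinates in $S_\nu$. For a type $\vartheta$, the vectors $u_\vartheta,u'_\vartheta$ collect the residuals of the nodes of that type. The vector $w_\nu$ collects the barrier residuals of $\nu$, and $w$ collects all of them.

**The function.** For $0\le j\le J$, let

$$a_j=\max_{\vartheta\text{ of depth }j}\max\{\|u_\vartheta\|,2\|u'_\vartheta\|\},\qquad e_j=\max_{0\le\pi\le K^j}\big(\pi a_j-\tfrac12\pi^2\big),$$

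where an empty maximum is zero. Let $G_\nu=K^J\sqrt{n_\nu}$ if $\nu$ has depth $J$, and $G_\nu=\infty$ otherwise. Set

$$c_\nu=\max\big\{\langle\pi,w_\nu\rangle-\tfrac12\|\pi\|^2:\ \pi\ge0,\ \|\pi\|_1\le G_\nu\big\},\qquad e_{J+1}=\sum_\nu c_\nu .$$

Thus $c_\nu=\frac12\|w_\nu\|^2$ for nodes of depth less than $J$. Finally, define

$$E_d=\max_{j\ge d}e_j,\qquad F=\sum_{d=0}^{J+1}E_d,\qquad F_d=\sum_{i<d}\ \max_{i\le j<d}e_j .$$

The function $F$ is convex, nonnegative and nondecreasing in each residual. The function $F_d$ depends only on coordinates of level less than $d$, and

$$F_d+E_d\le F\le F_d+(J+2)E_d.\tag{17}$$

For $d\le j\le J$, choosing multipliers $\pi$ of norm $K^d$ gives

$$\max\{a_j,\|w\|\}\le E_d/K^d+K^d/2.\tag{18}$$

**Lemma 6.** *Let $0\le d\le J$ and $g\in\partial F(y)$.*

*(i) $F_d$ is $3JK^{d-1}$-Lipschitz, and $\frac12\|g\|^2\le9(J+2)^2\max\{K^{2d},E_d(y)\}$.*

*(ii) If $E_d(y)>K^{2d}$, then $\|g\|\ge2K^d/Q$.*

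*(iii) $F(0)\le2R$, and $F$ vanishes at a point of norm at most $4R$.*

**Proof.** Let $\nu=(h,i)$ be a child of a node of size $\rho$. The derivative of $p_\nu$ with respect to the parent coordinate is $\gamma_\nu=\sqrt{h/\rho}/Q$. Summing over the children of one node gives

$$\sum\gamma_\nu^2\le(1+\log_2R)/Q^2\le1/Q.$$

Since $h\le\rho$, the length $R_\nu$ is at most $\gamma_\nu$ times the length of the parent. Hence $\sum_{\nu\succeq\zeta}R_\nu^2\le2R_\zeta^2$.

Under a displacement $\Delta y$, both $p_\nu$ and $p'_\nu$ change by at most $\epsilon_\nu=2R_\nu\max_{\zeta\preceq\nu}|\Delta t_\zeta|$, and

$$\sum_\nu\epsilon_\nu^2\le8\sum_\zeta R_\zeta^2|\Delta t_\zeta|^2\le8\|\Delta y\|^2/Q .$$

The squared changes of the barrier thresholds sum to at most $\|\Delta y\|^2/Q^2$. Thus $u,u',w$ are $\frac32$-Lipschitz. The map $\bar p$ with components $\max\{p_\nu,p'_\nu\}$ and $p_{\nu,i}$ is $\frac12$-Lipschitz.

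(i) The maximizing multipliers satisfy $\frac12\|\pi\|^2\le e_j$. So the subgradients of $e_j$ have norm at most $3\sqrt{2e_j}$, and at most $3K^j$ if $j\le J$. Both claims follow from the sum and maximum rules.

(ii) Define $y'$ by keeping the coordinates of level less than $d$. For the other coordinates, set $y'_i=\max\{y_i,\bar p_i(y')\}$ in order of increasing level. All residuals of level at least $d$ vanish at $y'$, so $F(y')=F_d(y)\le F(y)-E_d(y)$.

Let $b$ be the restriction of $(\bar p(y)-y)_+$ to levels at least $d$. Then $\|y'-y\|\le\|b\|+\frac12\|y'-y\|$. By (18),

$$\|y'-y\|\le2\|b\|\le3\sqrt{2\Theta+1}\,E_d(y)/K^d\le QE_d(y)/(2K^d).$$

The subgradient inequality gives (ii).

(iii) At $y=0$ the only nonzero residual is $u_{\rm root}=2R$. Apply the construction in (ii) with $d=0$. □

Let $\Phi$ be the Moreau envelope of $F$. For a matrix $U$ with orthonormal columns, our objective is

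$$f(x)=\Phi(U^Tx)+\frac{\|x\|^2}{64R}.\tag{19}$$

It belongs to $\mathcal F_\kappa$ with $\kappa=1+32R$. By lemma 6(iii), $f(0)\le2R$ and $0\le f^*\le R/4$.

For iterates starting from $x^{(0)}=0$, write

$$f_k=f(x^{(k)}),\quad z^{(k)}=U^Tx^{(k)},\quad y^{(k)}=\operatorname{prox}_F(z^{(k)}),\quad g^{(k)}=z^{(k)}-y^{(k)}.$$

A set of coordinates is *hidden before $k$* if $g^{(j)}$ vanishes on it for all $j<k$.

**Lemma 7.** *For every $\sigma$-descent method and every $N$, there is a matrix $U$ such that, for all $k\le N$, $z^{(k)}$ vanishes on every set hidden before $k$.*

**Proof.** Choose the columns of $U$ while the method runs. Answer each query as if the unchosen columns were orthogonal to the submitted point and direction. A probe can be answered without choosing a column.

The gradient at $x^{(k)}$ needs the columns indexed by the support of $g^{(k)}$. Choose the missing ones orthogonal to all previous columns and to all vectors submitted so far, including $x^{(k)}$. After $x^{(N)}$, choose the remaining columns in the same way.

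The bound on the number of probes does not depend on $n$, so these choices are possible for large $n$. All answers agree with the final function (19). □

### 5.2. Analysis of a descent sequence

Fix a method, $N$ and $U$ as in lemma 7. All iteration indices below are at most $N$. Put $l_k=\|x^{(k+1)}-x^{(k)}\|$, so that $\|y^{(k+1)}-y^{(k)}\|\le l_k$.

An index $k$ is *$d$-steep* if $E_d(y^{(k)})>K^{2d}$, and *$d$-flat* otherwise. Define $W_d(k)=\Phi(z^{(k)})-F_d(y^{(k)})$. By (17) and lemma 6(i),

$$E_d(y^{(k)})+\tfrac12\|g^{(k)}\|^2\le W_d(k)\le Q\max\{K^{2d},E_d(y^{(k)})\}.\tag{20}$$

**Lemma 8.** *If $1\le d\le J$ and $k<N$ is $d$-steep, then*

$$f_k-f_{k+1}\ge Q^3K^{d-1}l_k,\qquad\tfrac12(f_k-f_{k+1})\le W_d(k)-W_d(k+1)\le\tfrac32(f_k-f_{k+1}).$$

**Proof.** On the set $\{f\le2R\}$, the quadratic term in (19) has gradient of norm at most one. By lemma 6(ii), $\|\nabla f(x^{(k)})\|\ge K^d/Q$, and (4) gives the first inequality. The quantity $f_k-W_d(k)$ changes in this step by at most $(3JK^{d-1}+1)l_k\le\frac12(f_k-f_{k+1})$. □

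**Lemma 9.** *(i) If $t_\nu(y^{(j)})\le0$ and $o_\nu(y^{(j)})\le4$ for all $j<k$, then $S_\nu$ is hidden before $k$. Its residuals vanish at all these $y^{(j)}$.*

*(ii) If $p_{\nu,i}(y^{(j)})\le0$ for all $j<k$, then the barrier $(\nu,i)$ is hidden before $k$.*

*(iii) Let $\nu$ have depth $J$. If its barriers with $i\ge i_0$ are hidden before $k$, then those with $i>i_0$ are hidden before $k+1$.*

**Proof.** Suppose $z^{(j)}$ vanishes on a set $S$. Let $y'$ be $y^{(j)}$ with its coordinates in $S$ set to zero. Then $\|y'-z^{(j)}\|\le\|y^{(j)}-z^{(j)}\|$. By uniqueness of the proximal point,

$$\text{either }F(y^{(j)})<F(y'),\quad\text{or }y^{(j)}\text{ and }g^{(j)}\text{ vanish on }S.\tag{21}$$

In (i) and (ii), all residuals indexed by $S$ vanish at $y'$, and the others are unchanged. So $F(y')\le F(y^{(j)})$, and the claims follow by induction on $j$.

In (iii), take $j=k$ and let $S$ consist of the barriers with $i>i_0$. The function $F$ is $(J+2)G_\nu$-Lipschitz in each barrier coordinate of $\nu$. Hence $|y^{(k)}_{\nu,i_0}|=|g^{(k)}_{\nu,i_0}|\le(J+2)G_\nu$.

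Consecutive barrier thresholds differ by $R_\nu/(Qn_\nu^{3/2})\ge QG_\nu$. So at $y'$, each $i>i_0$ satisfies $w_{\nu,i}=0$ or $w_{\nu,i}\le w_{\nu,i_0}-G_\nu$. The maximizer defining $c_\nu(y')$ then has $\pi_i=0$ for $i>i_0$. Otherwise, deleting this mass or shifting some of it to $i_0$ would increase the value. Thus $c_\nu(y')\le c_\nu(y^{(k)})$, and (21) applies. □

An interval of indices $[k_1,k_2]$ is a *window* for a node $\nu$ if $S_\nu$ is hidden before $k_1$ and, for every $\zeta\preceq\nu$,

$$t_\zeta(y^{(k)})\le4\quad(0\le k\le k_2),\qquad t_\zeta(y^{(k)})\ge1\quad(k_1\le k\le k_2).$$

The next lemma shows that a subtree can be discovered only when $W_d$ is small. A method therefore cannot store a large value in known coordinates and spend it to move freely in the new subtree. This is the purpose of the types and of the residuals $u'$.

**Lemma 10.** *Let $[k_1,k_2]$ be a window for a node $\nu$ of depth $d\ge1$ and size $\rho\ge1$. Suppose that the first index $\bar k$ for which $g^{(\bar k)}$ is nonzero on $S_\nu$ lies in this window. Then $W_d(\bar k)\le\frac12Q^2K^{2d}\rho$.*

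**Proof.** Let $y=y^{(\bar k)}$, and let $y'$ be $y$ with its coordinates in $S_\nu$ set to zero. By (21), $F(y)<F(y')$. At $y'$, the only nonzero residual in $S_\nu$ is $u_\nu\le4R_\nu$.

Let $\vartheta$ be the type of $\nu$, and let $\nu'\ne\nu$ have the same type. Where their paths from the root first differ, they pass through siblings $\zeta\preceq\nu$ and $\zeta'\preceq\nu'$. The ages of these siblings differ by a constant nonzero multiple of 8.

- If $\zeta'$ is older, then $o_{\nu'}(y)\ge9$, so $u'_{\nu'}(y)\ge u_{\nu'}(y)$.
- If $\zeta'$ is younger, its age is negative up to index $k_2$. By lemma 9(i), $u_{\nu'}(y)=0$.

These residuals are the same at $y$ and $y'$. Hence $\|u_\vartheta(y')\|\le\|u'_\vartheta(y')\|+4R_\nu$, and so

$$\|u_\vartheta(y')\|\le\max\{2\|u'_\vartheta(y')\|,\ 8R_\nu\}.$$

Suppose that $E_d(y')>8K^dR_\nu$. By the last inequality, replacing $u_\nu(y')$ by zero would change none of the maxima $E_i(y')$. Monotonicity in the residuals would then give $F(y')\le F(y)$, a contradiction.

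Thus $E_d(y')\le8K^{2d}\rho$. Since $F_d(y')=F_d(y)$, inequality (17) gives $E_d(y)\le8(J+2)K^{2d}\rho$. Now apply (20). □

Let $\bar\rho\ge1$ be an upper bound on the sizes of the nodes of depth $J$, and define

$$\eta_d=Q^{-6-3(J-d)}K^{-2(J-d)/3}\bar\rho^{-1/6}.$$

**Lemma 11.** *Let $[k_1,k_2]$ be a window for a node $\nu$ of depth $d$ and size $\rho$. Assume that $k_2$ is $d$-flat if $d\ge1$, and that $f_{k_2}\le R$ if $d=0$. Then $k_2-k_1+1\ge\eta_d\rho^{2/3}$.*

**Proof.** We may assume $\rho\ge Q^8$, since otherwise the bound is at most one. By (18) and the hypothesis on $k_2$, we have $y_\nu^{(k_2)}\ge R_\nu/2$. We use downward induction on $d$.

*The case $d=J$.* Let $i=k_2-k_1+1$, and suppose $i\le n_\nu/4$. By lemma 9(iii), $y^{(k_2)}_{\nu,i}=0$. Then

$$w_{\nu,i}(y^{(k_2)})\ge R_\nu/(4Q\sqrt{n_\nu})>\tfrac32K^J,$$

which contradicts (18). So $i>n_\nu/4\ge\sqrt\rho/(8Q)\ge\eta_J\rho^{2/3}$.

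*The case $d<J$.* Replace $k_2$ by the first index with $y_\nu\ge R_\nu/2$. The shorter interval is still a window, and we will not use the hypothesis on $k_2$ again. It contains the first index $\bar k$ at which $g^{(\bar k)}$ is nonzero on $S_\nu$. We claim that

$$W_d(k)\le\tfrac12Q^2K^{2d}\rho\quad(\bar k\le k\le k_2),\qquad f_{\bar k}-f_{k_2}\le Q^2K^{2d}\rho.\tag{22}$$

For $d=0$, this follows from $0\le f_k\le2R$. For $d\ge1$, every index in $[\bar k,k_2)$ has $u_\nu>R_\nu/2$, and so is $d$-steep by (18). Then (22) follows from lemmas 8 and 10.

Define the *frontier* and its *advance* by

$$s_k=\min\Big\{\rho/2,\ K^{-d}\max_{j\le k}(y_\nu^{(j)})_+\Big\},\qquad r_k=s_{k+1}-s_k .$$

By (20) and (22), $s_{\bar k}\le K^{-d}\|g^{(\bar k)}\|\le Q\sqrt\rho$, while $s_{k_2}=\rho/2$.

From now on, indices $k$ lie in $[\bar k,k_2)$, and "steep" and "flat" refer to level $d+1$. By lemma 8 and (22), the steep indices have total advance at most $\rho/Q$.

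*A large advance hits many barriers.* Suppose $r_k\ge4Q\sqrt\rho$, so that $r_k\ge2\rho/n_\nu$. At least $r_kn_\nu/(4\rho)$ of the positions $i\rho/n_\nu$ lie in $[s_k,s_k+r_k/2]$. By lemma 9(ii), these barriers are hidden before $k+1$. At index $k+1$, each of them therefore has $y_{\nu,i}=-g_{\nu,i}$, and

$$\tfrac12w_{\nu,i}^2+\tfrac12g_{\nu,i}^2\ge\tfrac14p_{\nu,i}^2\ge\frac{K^{2d}r_k^2}{16Q^2n_\nu}.$$

Summing and using (20), we obtain

$$\min\{W_d(k+1),W_{d+1}(k+1)\}\ge\frac{K^{2d}r_k^3}{64Q^2\rho}.\tag{23}$$

By (22), (23) and $\rho\ge Q^8$, every single advance is at most $\rho/Q$.

*Regular indices.* For each flat index $k$ except the last, let $k'<k_2$ be the next flat index. Put $\delta_k=(f_{k+1}-f_{k'})/K^{2d}$, and call $k$ *regular* if $\delta_k\le8Q^2r_k$. By (22), $\sum\delta_k\le Q^2\rho$. So the indices that fail this test have total advance at most $\rho/8$. Hence

$$\sum_{k\text{ regular}}r_k\ge\frac\rho2-Q\sqrt\rho-\frac{2\rho}Q-\frac\rho8\ge\frac\rho4.\tag{24}$$

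The intervals $[k+1,k']$ are disjoint and lie in the window. By (24), it suffices to prove that every regular $k$ satisfies

$$k'-k\ge\eta_{d+1}Q^{-2}(K^2\rho)^{-1/3}r_k.\tag{25}$$

This is immediate if $r_k\le Q^2(K^2\rho)^{1/3}$, so assume the contrary. By lemma 8 and (20),

$$W_{d+1}(k+1)\le W_{d+1}(k')+\tfrac32K^{2d}\delta_k\le K^{2d}(QK^2+12Q^2r_k).$$

If $r_k\ge4Q\sqrt\rho$, then (23) gives $r_k^3\le128Q^3K^2\rho$ or $r_k^2\le1536Q^4\rho$. The first alternative has been excluded. In all cases, therefore, $r_k\le Q^3\sqrt\rho$.

Choose a power of two $h\in(r_k/6,r_k/3]$ and an integer $i$ with $s_{k+1}/h-i\in[2,3)$. Then $ih>s_k$, and $\nu'=(h,i)$ is a child of $\nu$. Its age is negative up to index $k$, so $S_{\nu'}$ is hidden before $k+1$ by lemma 9(i). At index $k+1$ its age lies in $[2,3)$. By lemma 8,

$$K^{-d}\sum_{j=k+1}^{k'-1}l_j\le\delta_k/Q^3\le8r_k/Q\le h .$$

So its age stays in $[1,4]$ on $[k+1,k']$. This interval is thus a window for $\nu'$ that ends at a $(d+1)$-flat index. The induction hypothesis and (16) give

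$$k'-k\ge\eta_{d+1}\rho_{\nu'}^{2/3}=\eta_{d+1}Q^{-2/3}(K^2\rho)^{-1/3}h,$$

which implies (25). □

### 5.3. The optimal complexity

**Theorem 3.** *For every $J\ge1$ there is $C_J$ such that, for all large $\kappa$ and all $\sigma\in(0,1)$,*

$$N(\kappa,\sigma)\ge(\ln\kappa)^{-C_J}\,\kappa^{2/3}\sigma^{2J/3}\kappa_J^{-1/6},$$

*where $\kappa_0=\kappa$ and $\kappa_{j+1}=\max\{1,\sigma\kappa_j^{1/4}\}$.*

**Proof.** Take $R=(\kappa-1)/32$. By (16), we may take $\bar\rho=\kappa_J$. Suppose that a method always divides the error by four in $N$ iterations. On the function of lemma 7, it then reaches $f_N\le R/4+R/2<R$. The interval $[0,N]$ is a window for the root, so lemma 11 gives $N+1\ge\eta_0R^{2/3}$. Substitute $K=Q^4/\sigma$. □

We can now state the main result.

**Theorem 4.** *(i) For fixed $\sigma\in(0,1)$ and $\varepsilon>0$, and all large $\kappa$,*

$$\kappa^{2/3-\varepsilon}\le N(\kappa,\sigma)\le C_\sigma\kappa^{2/3}.$$

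*(ii) For fixed $a\in(0,1/4]$ and all large $\kappa$, with $\chi$ defined in (5),*

$$\kappa^{\chi(a)}(\ln\kappa)^{-C_a}\le N(\kappa,\kappa^{-a})\le\kappa^{\chi(a)}(\ln\kappa)^{C_a}.$$

**Proof.** (i) Since $\kappa_J\le\kappa^{4^{-J}}$, the lower bound follows from theorem 3 with $J$ large.

For the upper bound, choose $\beta<1<\mu$ with $\beta/\mu\ge\sigma$, and run algorithm 1 with $f_1=0$. It satisfies (4), by lemma 2 with $\gamma=0$ and the inequality $\langle g,D_k^{-1}g\rangle\ge\|g\|\|D_k^{-1}g\|/\mu$. Now use theorem 1 and $L\|x^{(0)}-x^*\|^2\le2\kappa(f(x^{(0)})-f^*)$.

(ii) The upper bound is theorem 2. Let $J\ge1$ be the largest index with $\xi_{J-1}\ge4a$. Then $\xi_{j+1}=\xi_j/4-a$ for $j<J$, and $\xi_j=0$ for $j>J$. Summing the identities $\frac23(\xi_j-a)=\frac12\xi_j+\frac23\xi_{j+1}$ over $j<J$ gives

$$\tfrac23(1-Ja)-\tfrac16\xi_J=\chi(a).$$

Since $\kappa_J=\kappa^{\xi_J}$, theorem 3 gives the lower bound. □

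**Corollary 1.** *Fix $\beta\in(0,1)$, $\mu>1$, $\gamma\in[0,1]$ and $\tau\ge0$. Consider deterministic instances of (2)–(3) with $f_1=0$ that use only the information allowed in definition 1. The largest $p$ for which one of them guarantees*

$$f(x^{(k)})-f^*\le CL\|x^{(0)}-x^*\|^2k^{-p}\qquad(k\ge1)$$

*under assumption 1, with $C$ independent of the problem and of the dimension, is $p=3/2$.*

**Proof.** Theorem 1 attains $p=3/2$. By lemma 1, any such guarantee gives $N(\kappa,\sigma)=O(\kappa^{1/p})$ for a fixed $\sigma$. Theorem 4(i) then forces $p\le3/2$. □

## 6. Conclusions

On convex problems, the free parameters of a variable metric Armijo method improve the worst-case exponent from 1 to $3/2$, even with matrices arbitrarily close to the identity. With a fixed bound on the metric, no deterministic rule in the model of definition 1 does better. For smooth strongly convex problems, theorem 4 describes the whole transition to Nesterov's complexity $\sqrt\kappa$ as the descent constant decreases to $\kappa^{-1/4}$.

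The lower bound concerns iteration (2)–(3), which is the inner loop of IR-VMILA. It does not cover randomized rules or nonmonotone linesearches. Nor does it cover the final comparison in [1, algorithm 1, step 4], which may accept a point that failed the Armijo test. The upper bound in theorem 4(ii) is for the class defined by (4), and we have not shown that it can be attained with fixed $\beta$ and growing $\mu$. We also leave open the optimal exponent when $D_k$ must be diagonal or the identity.
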